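\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\s}{\mathbf s}
\newcommand{\f}{\mathbf f}
\newcommand{\hy}{\hat{\mathbf y}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title[optimal radius of nondegeneracy]{The optimal radius of nondegeneracy for Z-eigenvectors of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far a real tensor can be, relative to its size in the spectral norm, from the tensors with a degenerate Z-eigenvector or singular vector tuple. For a fixed order we prove: (i) this distance is $O(n^{-2/3})$ for every symmetric tensor of even order and dimension $n$, and the same bound holds for singular vector tuples with $n$ the second largest dimension, and (ii) in every even order at least four there are symmetric tensors at distance $n^{-2/3-o(1)}$. In contrast, the optimal distance is $1/(n-1)$ for symmetric matrices, and it stays bounded away from zero for symmetric tensors of odd order.
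\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The Z-eigenvectors and singular vector tuples of Qi \cite{Q-05} and Lim \cite{L-05} are the critical points of a form on a sphere or on a product of spheres. Their nondegeneracy is the usual hypothesis behind fast local convergence of algorithms. Hu and Li \cite{HL-18} and Hu \cite{H-21} proved that all of them are nondegenerate for a generic tensor, and that the nonzero ones are nondegenerate for an orthogonally decomposable tensor.

A tensor given with an error is really a ball of tensors, and genericity does not guarantee nondegeneracy throughout a ball. It is thus natural to ask how large a ball can be if all the Z-eigenvectors of all its members are nondegenerate. The answer limits every quantitative version of the results in \cite{H-21,HL-18}, on any class of tensors.

For symmetric matrices of norm one, the optimal radius is $1/(n-1)$, attained by equally spaced eigenvalues. Multiplying such a quadratic form by $\|\x\|^{k-2}$ gives a radius of order $1/n$ in every even order $k$, and orthogonally decomposable tensors do no better. It turns out that $1/n$ is not the truth. Our main result, Theorem~\ref{thm:main}, reads
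\begin{equation*}
\textbf{In each even order $k\geq4$, the optimal radius of nondegeneracy is $n^{-2/3+o(1)}$.}
\end{equation*}
The upper bound holds for singular vector tuples as well.

The closest earlier work that we know is the following. The complex degenerate locus is the eigendiscriminant of Abo, Seigal and Sturmfels \cite{ASS-15}. Auddy and Yuan \cite{AY-20} gave perturbation bounds around orthogonally decomposable tensors. Beltr\'an, B\'etermin, Grabner and Steinerberger \cite{BBGS-21} found the asymptotically best conditioned eigenvector problem for complex matrices. Lusternik--Schnirelmann theory and Morse theory were used to count singular vector tuples and eigenvectors in \cite{CZ-09,BT-20}, and our upper bound is a metric version of such a count. We are not aware of an earlier estimate of the optimal radius for $k\geq3$.

Section~\ref{sec:notation} collects the definitions and translates the radius into an analytic condition. Section~\ref{sec:singular} proves the upper bound and applies it to singular vector tuples. Section~\ref{sec:z} treats Z-eigenvectors, and most of it is occupied by the construction. Section~\ref{sec:final} records what remains open.

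\section{Preliminaries}\label{sec:notation}
A \textit{Z-eigenvector} of $\mathcal A\in\operatorname S(\otimes^k\R^n)$ is a critical point of $S(\x)=\langle\mathcal A,\x^{\otimes k}\rangle$ on $\mathbb S^{n-1}$. A \textit{singular vector tuple} of $\mathcal A\in\R^{n_1}\otimes\dots\otimes\R^{n_k}$ is a critical point of $G(\x)=\langle\mathcal A,\x_1\otimes\dots\otimes\x_k\rangle$ on $\mathbb S^{n_1-1}\times\dots\times\mathbb S^{n_k-1}$. Either is \textit{degenerate} if the Riemannian Hessian is singular there. The \textit{spectral norm} $\|\mathcal A\|$ is the maximum of $|S|$, respectively $|G|$. Vectors carry the Euclidean norm, and derivatives carry the operator norm.

\begin{definition}[Radius of Nondegeneracy]
We write $\rad(\mathcal A)$ for the distance in the spectral norm from $\mathcal A$ to the tensors of the same space with a degenerate Z-eigenvector, respectively singular vector tuple. We put
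\[
\Delta_k(n):=\sup\{\rad(\mathcal A)\mid\mathcal A\in\operatorname S(\otimes^k\R^n),\ \|\mathcal A\|=1\}.
\]
\end{definition}

The \textit{gap} of a symmetric operator is the least absolute value of its eigenvalues.

\begin{definition}[$\mu$-Morse Functions]
A function $f$ on a Riemannian manifold is \textit{$\mu$-Morse} if its Hessian has gap at least $\mu$ at every point where $\|\grad f\|<\mu$.
\end{definition}

This is quantitative transversality of the gradient, as in \cite{D-96}. The next lemma is analogous to the formula for the distance to the discriminant in \cite{R-14}.

\begin{lemma}[Radius and Gap]\label{lem:radius}
If $\rad(\mathcal A)>0$, then $S$, respectively $G$, is $\frac{\rad(\mathcal A)}{k+1}$-Morse. If $S$ is $\mu$-Morse, then $\rad(\mathcal A)\geq\mu/k^2$.
\end{lemma}
\begin{proof}
Let $\mathbf g$ be the gradient and $h$ an eigenvalue of the Hessian at a point $\x$. The form
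\[
\mathbf z\mapsto-\langle\mathbf g,\mathbf z\rangle\langle\x,\mathbf z\rangle^{k-1}+\tfrac hk\langle\x,\mathbf z\rangle^k,
\quad\text{respectively}\quad
\mathbf z\mapsto-\sum_i\langle\mathbf g_i,\mathbf z_i\rangle\prod_{j\neq i}\langle\x_j,\mathbf z_j\rangle+h\prod_j\langle\x_j,\mathbf z_j\rangle,
\]
has gradient $-\mathbf g$ and Hessian $-hI$ at $\x$. Adding it makes $\x$ a degenerate critical point, so $\rad(\mathcal A)\leq k\|\mathbf g\|+|h|$. For the converse, Bernstein's inequality on great circles shows that a perturbation $\mathcal B$ changes the gradient and the Hessian of $S$ by at most $k^2\|\mathcal B\|$.
\end{proof}

We will use three elementary facts. All constants in them are independent of the dimension.
\begin{enumerate}[(F1)]
\item On the unit ball, the derivatives of a polynomial map of bounded degree are bounded by a constant times its maximum norm. This follows by polarization.
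\item The $\mu$-Morse property is preserved, up to a constant factor in $\mu$, by perturbations of size $o(\mu)$ in $C^2$ and by changes of coordinates that are bounded in $C^2$ together with their inverses. Indeed, the Hessian transforms by congruence up to $O(\|\grad f\|)$.
\item A quadratic form $Q$ whose eigenvalues differ pairwise by at least $\mu$ is $\frac{\mu}{10}$-Morse on the sphere. Indeed, let $t=Q(\x)$ and $\|(Q-t)\x\|<\mu/20$. Then $t$ is within $\mu/20$ of an eigenvalue, and the component of $\x$ orthogonal to its eigenvector is at most $1/19$. For a unit $\mathbf v\perp\x$, the vector $(Q-t)\mathbf v$ thus has norm at least $0.9\mu$, while its component along $\x$ is at most $\mu/20$.
\end{enumerate}

Given a free involution, the \textit{genus} of a closed invariant set is the least $j$ for which the set has an odd continuous map to $\R^j\setminus\{0\}$. The genus is subadditive and monotone under odd maps, and it equals $n$ for $\mathbb S^{n-1}$ (cf.\ \cite[Chapter~II.5]{S-08}).

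\section{Singular Vector Tuples}\label{sec:singular}
Both upper bounds come from the following proposition.

\begin{proposition}[Oscillation of Morse Functions]\label{prop:upper}
Let $X$ be a product of unit spheres of positive dimensions, with the involution that negates a nonempty set of factors, and let $X$ have genus at least $n$. Let $f$ be an invariant $\mu$-Morse function. Suppose that $\grad f$, as a vector in the ambient space, has second derivative at most $C$ along unit speed geodesics. Then
\[
\max f-\min f\geq\frac{(n-1)\mu^{3/2}}{8\sqrt C}.
\]
\end{proposition}
\begin{proof}
On the open set $D=\{\|\grad f\|<\mu\}$ consider the Newton flow $\dot\x=-(\operatorname{Hess}f)^{-1}\grad f$. Along it $\|\grad f\|$ decays like $e^{-t}$. Each trajectory therefore stays in $D$, has finite length, and converges to a critical point. The finitely many critical points are sinks of this flow, so the limit is a locally constant odd map on $D$.

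Let $E=\{\|\grad f\|\leq\mu/2\}$ and $r=\frac12\sqrt{\mu/C}$. On a geodesic of length at most $3r$ with both ends in $E$, we have $\|\grad f\|\leq\mu/2+C(3r)^2/8<\mu$. Hence its ends have the same limit. Assign to each point of $E_r=\{\dist(\cdot,E)\leq r\}$ the limit of a nearest point of $E$. This is a well defined, locally constant, odd map to a finite set, so $E_r$ has genus at most one.

If $\dist(\x,E)\geq r$, follow the negative gradient from $\x$ for arc length $r/2$. The path avoids $E$, so $f$ drops by at least $\mu r/4$. By subadditivity, for every $c$ the genus of $\{f\leq c+\mu r/4\}$ exceeds that of $\{f\leq c\}$ by at most one. Starting just below $\min f$, we obtain $(n-1)\mu r/4\leq\max f-\min f$.
\end{proof}

\begin{theorem}[Nearby Degenerate Singular Vector Tuples]\label{thm:singular}
Let $k\geq2$ and $2\leq n_1\leq\dots\leq n_k$. Every $\mathcal A\in\R^{n_1}\otimes\dots\otimes\R^{n_k}$ satisfies $\rad(\mathcal A)\leq C_k\,n_{k-1}^{-2/3}\|\mathcal A\|$, where $C_k$ depends only on $k$.
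\end{theorem}
\begin{proof}
The function $G$ is invariant under negating the last two vectors. The diagonal embedding of $\mathbb S^{n_{k-1}-1}$ in the last two factors is odd, so the genus is at least $n_{k-1}$. Apply Lemma~\ref{lem:radius}, (F1) and Proposition~\ref{prop:upper}.
\end{proof}

\section{Z-Eigenvectors}\label{sec:z}
\begin{theorem}[Optimal Radius of Nondegeneracy]\label{thm:main}
Let $n\geq2$.
\begin{enumerate}
\item $\Delta_2(n)=1/(n-1)$, and $1/(\sqrt2\,k^2)\leq\Delta_k(n)\leq1$ for odd $k\geq3$.
\item For each fixed even $k\geq4$, as $n\to\infty$,
\[
n^{-2/3-o(1)}\leq\Delta_k(n)\leq C_k\,n^{-2/3}.
\]
\end{enumerate}
\end{theorem}

The radius of a symmetric matrix is half the least distance between two of its eigenvalues. For odd $k$, the form $x_1\|\x\|^{k-1}$ has gradient of norm $\sqrt{1-x_1^2}$ and Hessian $-x_1I$, so it is $\frac1{\sqrt2}$-Morse. This proves (1). The upper bound in (2) follows as in Theorem~\ref{thm:singular}, since $S$ is even.

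Orthogonally decomposable tensors are far from optimal. Let $\mathcal A=\sum_i\lambda_i\mathbf u_i^{\otimes k}$ be such a tensor, of norm one and even order $k\geq4$. If its rank is below $n$, then $\rad(\mathcal A)=0$. Otherwise at least $n/2$ weights have the same sign. By the formulas in \cite[Section~4.2]{H-21}, a Z-eigenvector supported on these has a Hessian of norm $O(n^{-(k-2)/2})$. Thus $\rad(\mathcal A)=O(1/n)$.

The rest of this section proves the lower bound in (2). We start from a quadratic form whose eigenvalues are about $n^{-2/3}$ apart and have multiplicity $L\approx n^{1/3}$. On each of its critical spheres we place a sawtooth function with slope about $L^{-2}$ and wavelength about $L^{-1}$. Bernstein's inequality forbids such a function among polynomials of bounded degree. We therefore let about $L^2$ further coordinates compute it through their critical point equations. These coordinates are shared by all the spheres, and they are few enough for their own eigenvalues to be spaced about $L^{-2}$ apart.

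Fix a small $\epsilon>0$ and let $n$ be large. Let $\eta$ be a power of two in $[n^{-\epsilon}/2,n^{-\epsilon}]$, let $L=4^\ell\in[n^{1/3},4n^{1/3})$, and put
\begin{equation}\label{eq:parameters}
A=\eta^{-2}L,\quad\omega=\eta^5/L,\quad\lambda=\eta\omega,\qquad
\kappa=n^{-\sqrt\epsilon},\quad\delta=\kappa L^{-2},\quad\mu=\kappa\delta.
\end{equation}
Constants in $O(\cdot)$ may depend on $\epsilon$, and $\tO(\cdot)$ also hides a power of $\log n$. We write $X\lesssim Y$ if $X=O(\eta^{-C}Y)$ with an absolute constant $C$. Since $\epsilon$ is small, $X\lesssim\kappa Y$ implies $X=o(\eta^{10}Y)$. A quantity is \textit{negligible} if it is $O(n^{-5})$.

\subsection{A Sawtooth Function on the Sphere}\label{sec:network}
A sum of periodic functions of the coordinates has well behaved critical points in $\R^L$, but its restriction to a round sphere need not. We will let the radius vary and confine it near a sphere made of faces of the period lattice.

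Let $a_0(t)=\sqrt{t^2+\lambda^2}$. Call $a\in C^2[-3,3]$ \textit{admissible} if $|a^{(j)}-a_0^{(j)}|\leq\frac1{10}\lambda^2a_0^{-1-j}$ for $j=0,1,2$. Since $\lambda^2/(2a_0^2)\leq1-|a_0'|\leq\lambda^2/a_0^2$, an admissible function satisfies
\begin{equation}\label{eq:admissible}
\big|a-|t|\big|\leq2\lambda,\quad|a-ta'|\leq2\lambda,\quad|a'|<1,\quad|a'-\sign t|\leq\frac{2\lambda^2}{t^2},\quad0.9\leq\frac{a''a_0^3}{\lambda^2}\leq1.1.
\end{equation}
The \textit{soft maximum} and \textit{soft minimum} of $u,v$ are $\frac12(u+v\pm a(u-v))$. Their two partial derivatives are positive and sum to one.

For $\theta\in\mathbb S^{L-1}$ and $|r|\leq1$, define $\Psi(\theta,r)$ by the following \textit{network}. Step (N1) is the usual sawtooth by repeated folding (cf.\ \cite{T-16}).
\begin{enumerate}[(N1)]
\item Put $Y_i=\eta r\theta_i$. Start from $v_0=a(Y_i)$ and let $v_l=2^{-l}-a(v_{l-1}-2^{-l})$ until $2^{-l}=\omega$. Call the result $T_i=T_i(Y_i)$.
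\item Pass the numbers $u_i=a(\eta\theta_i)$ through a sorting network of depth $O(\log^2L)$ \cite{B-68}, with soft maxima and minima. Call the outputs $u_1^*,\dots,u_L^*$, largest first. Let $M$ be the iterated soft maximum of $ru^*_{4^j}-t_j$ over $0\leq j\leq\ell$, where $t_j=\eta^22^{-j}\in2\omega\mathbb Z$.
\item Let $l_1=\lceil20\log_2n\rceil$ and $\omega'=\omega/(10l_1)$. A \textit{ramp} $P$ is a composition of $l_1$ maps $v\mapsto\frac34v+\frac12a(v/2)-\omega'$. Put $P_\pm=P(\pm M-\omega/2)$.
\item Put $\Psi=\sum_iT_i+A\big(P_++(2-r)P_-\big)$.
\end{enumerate}

We arrange (N1)--(N3) in $N=O(\log^2n)$ layers $\mathbf w_g=\Phi_g(\mathbf w_{g-1},r)$ with $O(L)$ coordinates each, where $\mathbf w_0=(\eta\theta,\eta r\theta)$ and $\Phi_1$ applies $a$ to each coordinate. Each occurrence of $a$ has the form $a(d-b)$, with $d$ linear in $\mathbf w_{g-1}$ and $0\leq b\leq\frac12$ a constant. Whenever all slopes $a'$ lie in $[-1,1]$, we have
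\begin{equation}\label{eq:lipschitz}
\|\partial\Phi_g/\partial\mathbf w\|\leq1,
\end{equation}
except for the one layer that duplicates $M$, where the bound is $\sqrt2$. Also $\|\Phi_g(\mathbf 0,r)\|\leq\eta$, so $\|\mathbf w_g\|=\tO(\eta)$. We allow a different admissible function at each occurrence of $a$. We also allow each coordinate of each $\Phi_g$ to be shifted by a constant of size at most $\lambda^2$. A ramp is \textit{flat} at a point if each of its $l_1$ maps has slope at most $2/3$ there.

\begin{lemma}[The Network]\label{lem:network}
For every such network, the following hold on $\mathbb S^{L-1}\times[-1,1]$.
\begin{enumerate}
\item $|\Psi|=O(1+|\partial_r\Psi|)$, and $r\,\partial_r\Psi>0$ if $|r|\geq\sqrt\eta$.
\item If $\|\grad\Psi\|\leq\eta^3$, then $|r|<\sqrt\eta$, both ramps are flat, and the Hessian of $\Psi$ has gap at least $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
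With $a(t)=|t|$ and no shifts, each layer is $1$-Lipschitz in the maximum norm. Hence every intermediate quantity is within $\tO(\lambda)$ of its value in this exact network. In particular,
\[
T_i=\dist(Y_i,2\omega\mathbb Z)+\tO(\lambda),\qquad M=\max_j(\eta r\theta^*_{4^j}-t_j)+\tO(\lambda),
\]
where $\theta^*$ is the decreasing rearrangement of $(|\theta_i|)_i$. We have $\theta^*_{4^j}\leq2^{-j}$ and $\sum_j4^{j+1}(\theta^*_{4^j})^2\geq1$. It follows that
\begin{equation}\label{eq:r}
M\geq-\omega\ \Longrightarrow\ r\geq\eta/2,\qquad M\leq\omega\ \Longrightarrow\ r\leq4\eta\sqrt{\ell+1}.
\end{equation}

A ramp satisfies $0<P'\leq1$ and $|P(v)-\max(v,0)|\leq\omega$. If $v\geq\omega/4$, its iterates stay above $\omega/8$, and $P'(v)\geq\frac12$. If $v\leq-\omega/4$, they stay below $-\omega'$. The ramp is then flat, and $P',|P''|\leq n^{-10}$.

By \eqref{eq:admissible}, Euler's identity holds up to $O(\lambda)$ for $a$ and for each soft maximum or minimum. Thus, for some convex weights $\pi_j$,
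\[
\partial_rM=\sum_j\pi_ju^*_{4^j}\geq-\tO(\lambda),\qquad
r\partial_rM=M+\sum_j\pi_jt_j+\tO(\lambda)=\langle\theta,\nabla_\theta M\rangle+\tO(\lambda).
\]
As $|r|\leq1$, this gives $\partial_rM\geq\max(M+t_\ell,0)-\tO(\lambda)$. Now
\[
\partial_r\Psi=\eta\sum_i\theta_iT_i'+\beta\,\partial_rM-AP_-,\qquad\text{where }\beta:=A\big(P_+'-(2-r)P_-'\big).
\]
The first term has size at most $\eta\sqrt L=\eta At_\ell$, and $A\omega=\eta^3$. If $M\geq3\omega/4$, then $\beta\geq A/2-1$ and $|P_-|\leq\omega$. If $M\leq-3\omega/4$, then $\beta\leq1-A/2$ and $P_-\geq|M|-2\omega$. Therefore
\begin{equation}\label{eq:barrier}
\sign(M)\,\partial_r\Psi\geq\tfrac14A(|M|+t_\ell)\qquad\text{if }|M|\geq3\omega/4.
\end{equation}
Since $|\Psi|\leq1+3A|M|$, part (1) follows from \eqref{eq:r} and \eqref{eq:barrier}.

Let $\|\grad\Psi\|\leq\eta^3$. Then $|M|<3\omega/4$ by \eqref{eq:barrier}, so $\eta/2\leq r<\sqrt\eta$. Moreover
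\[
\langle\theta,\nabla_\theta\Psi\rangle=r\partial_r\Psi+rAP_-+\tO(A\lambda)=O(\eta^3).
\]
Hence the Euclidean gradient $\nabla_\theta\Psi$ has norm $O(\eta^3)$. Its entries are
\begin{equation}\label{eq:entries}
\eta r\big(T_i'+\beta\pi_i'\,a'(\eta\theta_i)\big),\qquad\text{with }\pi_i'=r^{-1}\partial M/\partial u_i\in[0,1].
\end{equation}
Suppose that $|M|\geq\omega/4$. There are $i,j$ with $|Y_i|=t_j+M+\tO(\lambda)$. As $t_j\in2\omega\mathbb Z$, we get $T_i'=\sign(\theta_iM)+o(1)$. The second summand in \eqref{eq:entries} has the same sign, up to a negligible error from the flat ramp. So this entry has size at least $\eta^2/4$, a contradiction.

Thus $|M|<\omega/4$, both ramps are flat, and $(T_i')_i$ has norm $O(\eta)$. In the exact network, the arguments of $a$ in (N1) have absolute values $|Y_i|$ and $\dist(Y_i,2^{-l}(2\mathbb Z+1))$. These are distances to disjoint subsets of $\omega\mathbb Z$. So, for each $i$, all the arguments but at most one exceed $\omega/3$ in absolute value, and at those $|a'|=1-O(\eta^2)$ and $a''=O(\eta^3/\lambda)$. Since $T_i'=O(\eta)$, there is an exceptional argument, and it is at most $2\lambda$ in absolute value. By \eqref{eq:admissible} and the chain rule, $|T_i''|\geq1/(20\lambda)$.

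Up to $O(1)$, the Hessian of $\Psi$ is $\sum_iT_i''\,(dY_i)^2$. The map $dY=\eta(r\,d\theta+\theta\,dr)$ is an isomorphism from the tangent space to $\R^L$ with singular values at least $\eta^2/2$. The gap is therefore at least $\eta^4/(80\lambda)-O(1)\geq L$.
\end{proof}

\subsection{A Polynomial Model}\label{sec:model}
We first need a rational admissible function. The following is a standard quadrature form of Newman's approximation of $|t|$ (cf.\ \cite{N-64,S-93}). See \cite{T-17} for rational approximation of such networks.

\begin{lemma}\label{lem:rational}
There are $O(\log^2n)$ numbers $\rho_j\geq\lambda$ and $c_j\in(0,1]$ such that
\[
a_*(t):=\lambda+\sum_jc_j\frac{\rho_jt^2}{\rho_j^2+t^2}
\]
is within $n^{-10}$ of $a_0$ in $C^2[-3,3]$.
\end{lemma}
\begin{proof}
Let $h=1/(10\log n)$ and $s_j=e^{jh}$. For $|\arg z|\leq\pi/4$, Poisson summation gives
\[
\frac{2h}\pi\sum_{j\in\mathbb Z}\frac{z^2s_j}{z^2+s_j^2}=\frac{zh}\pi\sum_{j\in\mathbb Z}\operatorname{sech}(jh-\log z)=z\big(1+O(e^{-\pi^2/2h})\big).
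\]
Take $z=a_0(t)$ with complex $t$ within $\lambda/4$ of $[-3,3]$. Keeping only the terms with $n^{-20}\leq s_j\leq n^{20}$ costs $O(n^{-20})$. Subtracting the value at $t=0$ gives $a_*-\lambda$, with $\rho_j^2=s_j^2+\lambda^2$ and $c_j=\frac{2h}\pi(s_j/\rho_j)^3$. Cauchy's estimates finish the proof.
\end{proof}

Let $2\leq B\leq L^2$. For $\x=(\x_1,\dots,\x_B)\in\mathbb S^{BL-1}$ with $\x_c\in\R^L$, put
\[
\alpha=\sum_c\frac cB\|\x_c\|^2,\qquad\y=\sum_c\|\x_c\|^2\x_c,\qquad\sigma=1-\|\y\|^2.
\]
With $s=1-\max_c\|\x_c\|^2$ we have $1-\frac52s\leq\|\y\|\leq\sqrt{1-s}$. Hence
\begin{equation}\label{eq:blocks}
s\leq\sigma\leq5s,\qquad\|\grad\alpha\|^2=\frac2{B^2}\sum_{c,c'}(c-c')^2\|\x_c\|^2\|\x_{c'}\|^2\geq\frac{2s}{L^4}.
\end{equation}
Let $\Pi_j(t)$ be the Taylor polynomial of $(1-t)^{-1/2}$ of degree $j$. Put $p=\lceil20/\epsilon\rceil$ and $\hy=\Pi_p(\sigma)\y$. Then $\|\hy\|\leq1$, and $\hy-\y/\|\y\|$ is negligible in $C^2$ where $\sigma\leq\eta$.

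The model has to be even in all its variables jointly. We therefore store a scalar $w$ of the network as the vector $w\hy$. Introduce a free variable $R\in\R^L$ and put $r=\langle\hy,R\rangle$. Introduce also the following groups of variables, each with a polynomial \textit{constraint} $E$ of the same dimension.
\begin{enumerate}[(C1)]
\item A vector $V\in\R^L$, with $E=(\eta^2+\sigma)V-\eta^{2+1/p}\hy$.
\item For each layer $g$, a group $W_g$ with one vector $W_{g,i}\in\R^L$ for each coordinate of $\mathbf w_g$. Put $\hat{\mathbf w}_g=(\langle\hy,W_{g,i}\rangle)_i$ and $\hat{\mathbf w}_0=(\eta\hy,\eta r\hy)$. The constraint is $E=W_g-\hat\Phi_g\otimes\hy$. Here $\hat\Phi_g$ is $\Phi_g(\hat{\mathbf w}_{g-1},r)$, without shifts, with each $a(d-b)$ replaced by the quantity $\hat a$ in (C3).
\item For each layer $g$, a group $U_g$. For each occurrence $a(d-b)$ and each $j$ it contains a vector $U_j\in\mathbb C^L\cong\R^{2L}$, and
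\[
E_j=\min(\rho_j,1)\bigg[\Big(I+\frac{d\,\Omega-\ii b}{\rho_j}\Big)U_j-\frac{\eta d}{1-\ii b/\rho_j}\f_1\bigg],\qquad
\hat a=a_*(b)-\frac1\eta\sum_jc_j\langle\f_2,U_j\rangle.
\]
Inner products are real, $\f_2=\ii\hy$, and $\Omega=\f_2\f_1^{\mathsf T}-\f_1\f_2^{\mathsf T}$. For $g\geq2$ we take $\f_1=\hy$. For $g=1$, where $d$ is odd and $b=0$, we take for $\f_1$ a fixed real unit vector.
\end{enumerate}
In the order $V,U_1,W_1,\dots,U_N,W_N$, each constraint involves only $\x$, $R$, earlier groups and its own group. It is affine in its own group, with a matrix whose symmetric part is at least $\lambda I$.

Give each group $U$ in this list a multiplier $Z$. Let $\zeta\in\R^m$ collect $R$, all groups and all multipliers, so that $m=\tO(L^2)$. With $q=p^2$, define
\begin{align*}
\Lambda(\x,\zeta)&=\alpha+\delta(\|R\|^2-r^2)+\delta\eta^{-1}\langle\hy,V\rangle^p\,\hat\Psi+\sum_{\text{groups}}\langle Z,E\rangle,\\
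K(\zeta)&=\|R\|^{2q+2}+\sum_{\text{groups}}(\|U\|^{2q}+\|Z\|^{2q})\langle Z,U\rangle,
\end{align*}
where $\hat\Psi$ is (N4) evaluated at $\hat{\mathbf w}_N$. Both are even polynomials of degree $O(1)$, and $|\Lambda|\lesssim1$ for $\|\x\|,\|\zeta\|\leq1$. A summand of $K/\kappa$ is negligible in $C^2$ wherever its variables are $O(\eta^{1/p})$.

\begin{lemma}[One Layer]\label{lem:layer}
Let $\|\zeta\|\leq1$, and solve $E=\s$ for $U_g$, where $\s$ is a fixed vector of norm $O(\mu)$. Then $\hat a=a(\gamma d-b)$ with $\gamma=\|\f_1\|\|\f_2\|\leq1$ and an admissible $a$. The derivative of $U_g$ with respect to $(W_{g-1},R,\hy)$ has norm $\lesssim1$.
\end{lemma}
\begin{proof}
By continuity we may assume $\hy\neq\mathbf 0$. Identify the plane of $\f_1,\f_2$ with $\mathbb C$. The skew operator $d\Omega-\ii b$ acts on it as $\ii t$, where $t=\gamma d-b$, and it preserves the orthogonal complement. For $\s=\mathbf 0$, the identity
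\begin{equation}\label{eq:identity}
\frac{\gamma d}{(1-\ii b/\rho)(1+\ii t/\rho)}=\frac t{1+\ii t/\rho}+\frac b{1-\ii b/\rho}
\end{equation}
gives $\hat a=a_*(t)$. The residual $\s$ adds real parts of multiples of $[\min(\rho_j,1)(1+\ii t/\rho_j)]^{-1}$. The $l$th derivative of the added function is $\lesssim\mu a_0(t)^{-1-l}$ for $l\leq2$. Since $\mu\lesssim\kappa^2\lambda^2$, the result is admissible.

Each term on the right of \eqref{eq:identity} has modulus at most $\rho$, so $\|\hy\|\|U_j\|\leq3\rho_j$. Also $\|\Omega\|\leq\|\hy\|$. Differentiating $E_j=\s_j$ thus gives $\|\dot U_j\|=O(|\dot d|+|d|\,\|\dot{\hy}\|/\|\hy\|)$. The vector of all the $d$'s in a layer has norm $O(\|\hy\|)$ and bounded derivative. Summing the squares finishes the proof.
\end{proof}

\begin{proposition}[The Model]\label{prop:model}
The function $F=\Lambda+K/\kappa$ is $\mu$-Morse on $\mathbb S^{BL-1}\times\{\|\zeta\|\leq1\}$.
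\end{proposition}
\begin{proof}
Fix a point with $\|\grad F\|<\mu$.

\textit{Step 1: the multipliers are small.} Let the \textit{force} $\phi$ on a group $U$ be the gradient in $U$ of all terms of $\Lambda$ other than its own $\langle Z,E\rangle$. The derivatives of $F$ in $Z$ and $U$ give
\begin{equation}\label{eq:two}
\|E+DU\|<\mu,\qquad\|(\partial_UE^{\mathsf T}+D')Z+\phi\|<\mu,
\end{equation}
where $\kappa D=(\|U\|^{2q}+\|Z\|^{2q})I+2q\|Z\|^{2q-2}ZZ^{\mathsf T}$, and $D'$ is obtained by exchanging $U$ and $Z$. Both are positive semidefinite.

Let $\phi_g$ be the force on $W_g$. We show $\|\phi_g\|\lesssim\kappa/L$ by downward induction, starting from $\|\phi_N\|\lesssim\delta A$. Given the bound for $g$, the multiplier of $W_g$ has norm at most $\|\phi_g\|+\mu$ by \eqref{eq:two}. So the force on $U_g$ is $\lesssim\kappa/L$, and the multiplier of $U_g$ is $\lesssim\kappa/(L\lambda)\lesssim\kappa$. For $U_g$, the matrix $D$ is thus scalar up to a negligible error, and the first inequality in \eqref{eq:two} gives $\|U_g\|=\tO(\eta)$. Hence its summand of $K/\kappa$ is negligible, its constraint has norm $O(\mu)$, and Lemma~\ref{lem:layer} applies.

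Regard $U_g$ as a function of the earlier variables, as in that lemma. By the chain rule and the second inequality in \eqref{eq:two} for $U_g$, the force $\phi_{g-1}$ equals, up to an error $\lesssim\mu$, the transposed derivative of $W_{g-1}\mapsto-\hat\Phi_g\otimes\hy$ applied to the multiplier of $W_g$. By \eqref{eq:lipschitz},
\begin{equation}\label{eq:force}
\|\phi_{g-1}\|\leq\|\phi_g\|+O(\eta^{-C}\mu),
\end{equation}
with an extra factor $\sqrt2$ in one layer. As $N=O(\log^2n)$, the induction closes. For $V$, whose force is $\lesssim\delta A$, \eqref{eq:two} gives a multiplier $\lesssim\kappa/L$ and
\begin{equation}\label{eq:V}
\|V\|\leq\eta^{1/p}\frac{\eta^2}{\eta^2+\sigma}+\frac\mu{\eta^2}.
\end{equation}

\textit{Step 2: we have $\sigma<\eta$.} Otherwise $\|V\|\leq2\eta$ by \eqref{eq:V}, and the term of $\Lambda$ containing $\hat\Psi$ has negligible gradient. By \eqref{eq:force}, all $\phi_g$ are then $\lesssim\mu$, and so is the multiplier of $V$. The same chain rule, now in the variable $\hy$, shows that $\sum\langle Z,E\rangle$ has gradient $\lesssim\mu$ in $\x$. Hence $\|\grad\alpha\|\lesssim\delta=\kappa L^{-2}$, which contradicts \eqref{eq:blocks}.

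\textit{Step 3: reduction to the network.} We may now replace $\hy$ by $\theta=\y/\|\y\|$. By \eqref{eq:two} we have $\|W_g\|\leq\|\hat\Phi_g\|+\mu$. Upward induction with \eqref{eq:lipschitz} gives $\|W_g\|=\tO(\eta)$. So all summands of $K/\kappa$ except $\|R\|^{2q+2}/\kappa$ are negligible, and we drop them.

By \eqref{eq:blocks}, one block $\x_c$ has squared norm at least $1-\eta$. Let $\x'$ collect the other blocks. Then $(\theta,\x')$ are coordinates as in (F2), the function $\sigma$ vanishes to second order on $\{\x'=\mathbf 0\}$, and $\alpha-c/B$ is a quadratic form in $\x'$ with gap at least $L^{-2}$.

Let $\theta_0$ be the value of $\theta$ at our point. Rotate every $\R^L$-component of $\zeta$ by the plane rotation that takes $\theta$ to $\theta_0$, except the real parts of $U_1$ and of its multiplier. This is again a change of coordinates as in (F2). Afterwards $\hy$ is replaced by the constant $\theta_0$ everywhere except in the input $(\eta\theta,\eta r\theta)$. Write $R=r\theta_0+R'$ with $R'\perp\theta_0$, and put $\xi=(\theta,r,\x',R')$.

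From now on $U$, $Z$ and $E$ denote all groups together. The triangular system $E=\s$ has a unique solution $U(\xi,\s)$, and $\|\s\|=O(\mu)$ at our point. By Lemma~\ref{lem:layer}, on this solution $\hat\Psi$ is a function $\Psi(\theta,r)$ to which Lemma~\ref{lem:network} applies. Moreover
\[
\chi:=\eta^{-1}\langle\theta_0,V\rangle^p=(1+o(1))(1+\sigma/\eta^2)^{-p},
\]
where the first factor depends only on $\s$. By \eqref{eq:identity}, each layer has first derivatives $\lesssim1$ and second derivatives $\lesssim1/\lambda$, as a function of its input and of $\s/\lambda$. With \eqref{eq:lipschitz}, the chain rule gives
\begin{equation}\label{eq:derivatives}
\|U_\xi\|\lesssim1,\qquad\|U_\s\|,\ \|U_{\xi\xi}\|\lesssim L,\qquad\|U_{\xi\s}\|\lesssim L^2,\qquad\|U_{\s\s}\|\lesssim L^3.
\end{equation}
No group depends on $R'$. Only $V$ depends on $\x'$, and its first two derivatives are $\lesssim1$.

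Let $\mathbf g$ be the gradient of $F$ in $U$ at our point, so that $\|\mathbf g\|=O(\mu)$. In the coordinates $(\xi,\s,Z)$,
\[
F-\langle\mathbf g,U\rangle=H(\xi,\s)+\langle Z,\s\rangle+\|R\|^{2q+2}/\kappa,\qquad
H:=\alpha+\delta\|R'\|^2+\delta\chi\Psi-\langle\mathbf g,U(\xi,\s)\rangle.
\]
The gradient of this function in $\xi$ is $O(\mu)$. Its $R'$-component gives $\|R'\|=O(\kappa)$. In its $r$-component, the contribution of $\|R\|^{2q+2}/\kappa$ is negligible if $|r|<\sqrt\eta$. Otherwise that contribution has the sign of $\partial_r\Psi$, by Lemma~\ref{lem:network}(1). In both cases $\chi|\partial_r\Psi|\lesssim\kappa$, and so $\chi|\Psi|=O(1)$.

Since $\|\nabla_\xi\chi\|\lesssim\chi\|\x'\|$, the $\x'$-component now gives $L^{-2}\|\x'\|\lesssim\delta$. Thus $\|\x'\|\lesssim\kappa$, $\chi=1+o(1)$ and $\Psi=O(1)$. The remaining components give $\|\grad\Psi\|\lesssim\kappa$. Hence Lemma~\ref{lem:network}(2) applies, and $\|R\|^{2q+2}/\kappa$ is negligible too.

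\textit{Step 4: the Hessian.} The $R'$-block of $H_{\xi\xi}$ is $2\delta I$ and is decoupled from the rest. The $(\theta,r)$-block is $\delta\chi\operatorname{Hess}\Psi$ up to an error $\lesssim\mu L+\delta$, so its gap is at least $\delta L/2$. The $\x'$-block is $\operatorname{Hess}\alpha$ up to an error $\lesssim\delta$, so its gap is at least $\delta/\kappa$. The coupling of these two blocks is $\lesssim\delta$. Therefore $H_{\xi\xi}$ has gap at least $\delta$.

Next, $\|\Psi_{\xi\s}\|\lesssim L^2$. For $\sum_iT_i$ this holds because the summands depend on disjoint sets of variables, namely $Y_i$ and the residuals of its own chain. The explicit factor $2-r$ contributes $A\|\partial_\s P_-\|\lesssim L^2$. Finally, $\partial_\xi P_\pm$ is $\pm\partial_\xi M$ times $l_1$ slopes of size at most $2/3$. A derivative in $\s$ affects only one factor at a time, so this part is negligible. Together with \eqref{eq:derivatives} and $\|\Psi_\s\|\lesssim AL$, we get
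\[
\|H_{\xi\s}\|\lesssim\delta L^2\leq1,\qquad\|H_{\s\s}\|\lesssim\delta AL^3\lesssim\delta^{-1}.
\]

The function $F-\langle\mathbf g,U\rangle$ has the same Hessian as $F$, and its gradient in $U$ vanishes. So this Hessian transforms by congruence under $U=U(\xi,\s)$. If it maps $(\dot\xi,\dot U,\dot Z)$ to $(\mathbf b_1,\mathbf b_2,\mathbf b_3)$, then $\dot\s=\mathbf b_3$ and
\[
H_{\xi\xi}\dot\xi=\mathbf b_1+U_\xi^{\mathsf T}\mathbf b_2-H_{\xi\s}\mathbf b_3,\qquad
\dot U=U_\xi\dot\xi+U_\s\mathbf b_3,\qquad
\dot Z=U_\s^{\mathsf T}\mathbf b_2-H_{\s\xi}\dot\xi-H_{\s\s}\mathbf b_3.
\]
Hence the inverse of the Hessian has norm $\lesssim\delta^{-1}=\kappa/\mu$. The dropped terms and the changes of coordinates alter the Hessian by a bounded congruence and by $O(\mu)$, so its gap exceeds $\mu$.
\end{proof}

\subsection{Passing to the Sphere}\label{sec:sphere}
Let $Q(\zeta)=\langle R,\Theta R\rangle+\sum_{\text{groups}}\langle Z,\Theta U\rangle$. Here each $\Theta$ is diagonal, and all their entries together are distinct and equally spaced in $[1,1+\frac1{10q}]$. The eigenvalues of $Q$ have absolute value at least $\frac12$ and differ pairwise by at least $c/m$, where $c$ denotes a positive constant depending on $\epsilon$. For a large even constant $h$ and then a small constant $c_0>0$, define on the unit sphere of $\R^{BL}\times\R^m$ the even polynomial
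\begin{equation}\label{eq:f}
f(\x,\zeta)=c_0(1-\|\zeta\|^h)^3\Big[\kappa\Lambda\big(\Pi_h(\|\zeta\|^2)\x,\zeta\big)+K(\zeta)\Big]+\|\zeta\|^hQ(\zeta).
\end{equation}

\begin{proposition}\label{prop:sphere}
The function $f$ is $\kappa^2\mu$-Morse.
\end{proposition}
\begin{proof}
Let $\partial$ denote the derivative along the vector field $\nabla Q$. Then
\[
\partial(\|\zeta\|^hQ)=\|\zeta\|^h\|\nabla Q\|^2+2h\|\zeta\|^{h-2}Q^2\geq\|\zeta\|^{h+2}.
\]
Since $\langle U,\Theta Z\rangle\langle Z,U\rangle\geq-\|U\|^2\|Z\|^2/(10q)$, we also have
\[
\partial K\geq\|R\|^{2q+2}+\tfrac45\sum_{\text{groups}}(\|U\|^{2q}+\|Z\|^{2q})(\|U\|^2+\|Z\|^2)\geq\|\zeta\|^{2q+2}/\tO(1).
\]
The term $\kappa\Lambda$ in \eqref{eq:f} is $O(\sqrt\kappa)$ in $C^2$, and $K$ is $O(1)$. Fix a point with $\|\grad f\|<\kappa^2\mu$.

If $\|\zeta\|\leq\frac12$, use the coordinates $(\x/\|\x\|,\zeta)$. For small $c_0$, the term $\|\zeta\|^{h+2}$ absorbs $c_0K\,\partial(1-\|\zeta\|^h)^3$. Hence $\partial f\geq\frac{c_0}8\partial K-O(\sqrt\kappa)$, which forces $\|\zeta\|^{2q+2}\leq\kappa^{1/3}$. For large $h$, the difference $f-c_0\kappa F$ is then negligible in $C^2$, and Proposition~\ref{prop:model} applies.

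If $\|\zeta\|\geq\frac12$, the gradient of $\|\zeta\|^hQ$ on the sphere has norm at least $\|\x\|\,\|\nabla(\|\zeta\|^hQ)\|\geq c\|\x\|$. The rest of $f$ has gradient $O(c_0\|\x\|^5)$. So $\|\x\|=O(\kappa^2\mu)=o(1/m)$. On $\{\x=\mathbf 0\}$, the Hessian of $f$ is the direct sum of $-(h+2)Q(\zeta)I$ and the Hessian of $Q$ on $\mathbb S^{m-1}$. By (F3) and its proof, the gap at our point is at least $c/m\geq\kappa^2\mu$.
\end{proof}

\subsection{Reduction to Order Four}\label{sec:quartic}
The degree of $f$ depends on $\epsilon$. We lower it to four, using $\tO(m)$ further variables.

Write $X=(\x,\zeta)$. Suppose we are given $\tO(1)$ cubic maps $\varphi_j$ of $X$ with values in $\R^m$, and $\tO(1)$ trilinear maps $\mathsf T\colon(\R^m)^3\to\R^m$, all of norm at most one. We assume that the latter include $\langle u,v\rangle w$ and are closed under permuting the arguments of $\langle\mathsf T(u,v,w),z\rangle$. Define \textit{words} recursively: each $\varphi_j$ is a word, and so are $\alpha\mathsf w$ and $\mathsf T(\mathsf w_1,\mathsf w_2,\mathsf w_3)$ for any words $\mathsf w,\mathsf w_i$. The \textit{degree} of a word is the number of letters $\varphi_j$ and $\alpha$ in it.

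For a suitable choice of these maps, we have on the sphere
\begin{equation}\label{eq:words}
f=c_0\kappa\,\alpha+\sum c_{\mathsf w,\mathsf w'}\langle\mathsf w,\mathsf w'\rangle,
\end{equation}
with coefficients $\tO(1)$ and total degrees at most some $d_0=O(1)$. Indeed, take for the $\varphi_j$ the map $\y$ and the linear functions of $\zeta$ that occur in \eqref{eq:f}, normalized and multiplied by $\|X\|^2$. Apart from multiplication by inner products, the constraints are built from linear maps and from
\[
(\langle\y,W_i\rangle U_i)_i,\qquad(\langle\y,W_i\rangle\y')_i,\qquad(y_iu_i\y')_i,\qquad(y_i\langle\y',U_i\rangle)_i.
\]
These four are trilinear maps of norm at most one, with values in spaces of dimension at most $m$. Each term of $\Lambda$ uses an absolutely bounded number of such maps, so normalizing them produces coefficients $\lesssim1$. The factor $\kappa$ in \eqref{eq:f} compensates for this.

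\begin{proposition}[Order Four]\label{prop:quartic}
There is $m_1=\tO(L^2)$, independent of $B$, with the following property. For each $0\leq j<L$ there is a quartic form in $BL+m_1+j$ variables which has norm $O(1)$ and is $\kappa^3\mu$-Morse on the sphere.
\end{proposition}
\begin{proof}
Put $\tau=\eta^{1/(d_0+1)}$, and replace each letter $\alpha,\varphi_j$ by $\tau\alpha,\tau\varphi_j$. A word of degree $d$ is now $O(\tau^d)$, together with its derivatives. The function $g=\eta f$ has the form \eqref{eq:words} in the new words, with coefficients $\tO(\tau)$. Write $g_0$ for its term $\eta c_0\kappa\alpha$. Choose a constant $d_1$ with $\tau^{d_1}\leq n^{-6}$, and let $\equiv$ denote equality on $\|X\|=1$ modulo terms of degree above $d_1$. All the algebra below takes $O(1)$ rounds. So coefficients remain $\tO(1)$, and discarded terms are negligible in $C^2$.

Let $I$ be the set of pairs of a word of degree at most $d_1$ and a color in $\{1,2,3\}$. Then $|I|=\tO(1)$ and $|I|\to\infty$. Introduce $w_i\in\R^m$ for $i\in I$. According as the word of $i$ is $\varphi_j$, $\alpha\mathsf w$ or $\mathsf T(\mathsf w_1,\mathsf w_2,\mathsf w_3)$, define the cubic map
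\[
C_i(X,w)=\tau\varphi_j,\qquad\tau\alpha\,w_{(\mathsf w,1)},\qquad\text{or}\qquad|I|^{-4}\,\mathsf T(w_{(\mathsf w_1,1)},w_{(\mathsf w_2,2)},w_{(\mathsf w_3,3)}).
\]
Iterating $w\mapsto C-\|w\|^2w$ from zero $d_1$ times gives combinations of words $\bar w_i$ with $(1+\|\bar w\|^2)\bar w\equiv C(X,\bar w)$. Each $\bar w_i$ is a power of $|I|^{-4}$ times the word of $i$, plus words of higher degree. By elimination degree by degree, every combination of words is congruent to a scalar combination of the $\bar w_i$. We can therefore make the following three choices.
\begin{itemize}
\item Choose a scalar $I\times I$ matrix $\Gamma$ with $\Gamma\bar w\equiv C(X,\bar w)$. We take it unipotent and triangular with respect to the degree, so that $\|\Gamma^{-1}\|=\tO(1)$.
\item Choose a combination $q_0(w)$ of the $\langle w_i,w_{i'}\rangle$ with $g_0+q_0(\bar w)\equiv g(1+\|\bar w\|^2)^2$.
\item Choose a scalar matrix $\Xi$ with $(\Gamma-\partial_wC(X,\bar w))^{\mathsf T}\Xi\bar w\equiv\nabla q_0(\bar w)-4g(1+\|\bar w\|^2)\bar w$. This is possible because $\partial_wC^{\mathsf T}$ maps combinations of words to combinations of words of higher degree.
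\end{itemize}
The coefficients of $q_0$ and $\Xi$ are $\tO(\tau)$.

Introduce $z_i\in\R^m$ for $i\in I$ and $z_0\in\R^j$, and put $Y=(X,w,z,z_0)$. Number $I$ from $1$ to $|I|$. Let $\Theta_i$ be diagonal with equally spaced entries in $[1+i/|I|,\,1+(i+\frac12)/|I|]$, and let $\Theta_0$ be diagonal with equally spaced entries in $[2,3]$. Define the quartic form
\[
S=\sum_{i\in I}\big\langle\Theta_iz_i,\|Y\|^2w_i-C_i\big\rangle+\|Y\|^2\langle\Theta_0z_0,z_0\rangle+\|X\|^2\big(g_0+q_0(w)\big)-\big\langle\Xi w,\|X\|^2\Gamma w-C\big\rangle.
\]
On the sphere $S=Q_1+S'$, where $Q_1=\sum_i\langle\Theta_iz_i,w_i\rangle+\langle\Theta_0z_0,z_0\rangle$ and $\|S'\|=O(|I|^{-3})$. The spectrum of $Q_1$ falls into clusters at mutual distances at least $1/(4|I|)$. Their spectral subspaces are the $X$-space, the $z_0$-space, and the spaces $\{z_i=\pm w_i\}$ on which all other variables vanish. A point with $\|\grad S\|<\kappa^3\mu$ has $\|\grad Q_1\|=O(|I|^{-3})$, so it lies within $O(|I|^{-2})$ of one of these subspaces.

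Suppose first that this is not the $X$-space. Each $C_i$ vanishes to second order on the subspace, because it is either at least quadratic in $X$ or trilinear in three different blocks. Hence $S'$ vanishes to second order there as well. The normal component of the gradient shows that the point is within $O(|I|\kappa^3\mu)$ of the subspace. On the subspace the Hessian is block diagonal. Its normal block has gap at least $c/|I|$, and (F3) applies to the tangential block with spacing $c/(|I|m)$. The gap at our point is thus at least $c/(|I|m)\geq\kappa^3\mu$.

Near the $X$-space, scale $Y$ so that $\|X\|=1$, and use the coordinates $X$ and $\xi=(w-\bar w,z,z_0)$. Our choices say that $S-g\|Y\|^4$ and its gradient in $(w,z,z_0)$ are $\equiv0$ at $\xi=\mathbf 0$. Hence, up to a negligible function,
\[
S/\|Y\|^4=\eta f(X)+S''(X,\xi).
\]
Here $S''$ has bounded derivatives,  it vanishes to second order at $\xi=\mathbf 0$, and $\partial_\xi^2S''=\nabla^2Q_1+o(1)$. The last matrix has gap at least $1-o(1)$. So $\|\xi\|$ and $\eta\|\grad f\|$ are $O(\kappa^3\mu)$. By Proposition~\ref{prop:sphere}, the Hessian of $\eta f$ has gap at least $\eta\kappa^2\mu$. The full Hessian is block diagonal up to $O(\kappa^3\mu)$, and the claim follows since $\kappa=o(\eta)$. The number of variables is as stated, with $m_1=(2|I|+1)m$.
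\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(2)]
Write $n-m_1=BL+j$ with $0\leq j<L$. For large $n$ we have $2\leq B\leq L^2$. Multiplying the form of Proposition~\ref{prop:quartic} by $\|Y\|^{k-4}$ does not change it on the sphere. By Lemma~\ref{lem:radius} and \eqref{eq:parameters},
\[
\Delta_k(n)\geq c\,k^{-2}\kappa^5L^{-2}\geq\frac{c}{16k^2}\,n^{-2/3-5\sqrt\epsilon}.
\]
Since $\epsilon>0$ can be arbitrarily small, the theorem is proved.
\end{proof}

\section{Conclusions}\label{sec:final}
For symmetric tensors of even order $k\geq4$, the nondegeneracy established in \cite{H-21} can survive all relative perturbations of size $n^{-2/3-o(1)}$. For no tensor does it survive all those of size larger than $C_kn^{-2/3}$. Two questions remain open. The first is whether the factor $n^{-o(1)}$ in Theorem~\ref{thm:main} can be removed. The second is the optimal radius for singular vector tuples, for which we have proved only the upper bound. Our construction is not multilinear, and we do not know whether some $n\times n\times n$ tensor of norm one has a radius as large as a fixed negative power of $n$.

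\end{document}
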